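# The algebraic degree of the group LASSO for regressing latent positions on node covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to relate a network to its node covariates is to regress its $d$-dimensional latent positions on those covariates under a row-wise group LASSO penalty. Fuchs-Kreiß and Levin recently solved this problem in closed form up to the second knot of the regularization path, and built a test from their formulas. We ask how far such formulas can be continued. For every $d$ and every number $k$ of active covariates, we find the number $N(k,d)$ of complex solutions of the optimality equations. For $d\ge k$, these numbers are $2,6,22,92,426,\dots$. For $d\ge2$ and continuous covariates, each nonzero fitted coefficient, and the square of each knot, almost surely has degree exactly $N(k,d)$ over the data, with the full symmetric group as its Galois group. Formulas in radicals therefore end as soon as a second covariate is active. The same method gives the algebraic degree of the Max-Cut semidefinite program at every rank.

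## 1 Introduction

Networks in the social and biological sciences usually come with measurements on their vertices. To learn which measurements bear on the pattern of edges, one can embed the vertices in $\mathbb R^d$ and regress the embedding on the covariates. The embedding is determined only up to rotation, so it is natural to penalize the Euclidean norm of each covariate's $d$ coefficients. This gives the multi-response group LASSO.

Fuchs-Kreiß and Levin (2025) use this estimator to test for association between a network and its covariates. They adapt the covariance test of Lockhart et al. (2014), which is computed from the *knots* of the path, the penalty levels at which the set of active covariates changes. In their Appendix F, they find the first two knots, and the solution between them, using only square roots.

Suppose that their test rejects, and that an analyst wants to know whether a second covariate matters too. The next step of the covariance test requires the knot at which a third covariate enters. For the ordinary LASSO this is no obstacle, since every knot is a rational function of the data once the signs are known. Is there a formula when $d\ge2$? More generally, what is the degree of the equation to be solved when $k$ covariates are active?

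**Contribution.** We answer both questions. Theorem 3.1 counts the complex solutions of the optimality equations for all $k$ and $d$. Theorem 3.4 shows that their Galois group is the full symmetric group whenever $d\ge2$. Theorem 3.5 transfers these results to the fitted coefficients and the knots. In particular, the square of the knot at which a third covariate enters is a root of an unsolvable sextic. When $d\ge k$, our count is a binomial convolution of the counts for the Max-Cut semidefinite program, which we determine in Theorem 3.3.

### 1.1 Prior Work

The group LASSO is due to Yuan and Lin (2006); see Lounici et al. (2011) for the theory of its multi-response form. Its path is known to be only piecewise smooth (Bach, 2008), whereas the LASSO path is piecewise linear (Efron et al., 2004). It is often remarked that the estimator has no closed form. We know of no earlier determination of its degree or Galois group.

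The use of Galois theory to rule out formulas in convex optimization goes back at least to Bajaj (1988). Algebraic degrees are known for semidefinite programs with generic constraints (Nie et al., 2010; Graf von Bothmer and Ranestad, 2009; Manivel et al., 2020) and for their low-rank factorizations (Brandt et al., 2017). They are also known for generic polynomial programs (Nie and Ranestad, 2009).

Our equations are far from generic. For example, the formula for quadratically constrained programs gives $2^k\binom{kd}{k}$. This equals $672$ at $k=d=3$, where the true count is $22$. The Max-Cut constraints are also special. Cifuentes et al. (2020) study the rank-one solutions of that program, but we know of no formula for general rank.

Our equations also describe the equilibria of $k$ interacting spins on spheres in $\mathbb R^d$. For $d=2$ they are the lossless power flow, or Kuramoto, equations, for which Baillieul and Byrnes (1982) gave the bound $\binom{2k}{k}$. Chu and Watterson (1993) count the critical points of an unstructured quadratic form on a product of spheres. For rotation-invariant interactions with $d\ge3$, the count appears to be new.

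We borrow several techniques. Compactifying a matrix completion problem inside a Grassmannian is familiar from pole placement (Kim et al., 2004). Segre classes of symmetric squares are used as in Graf von Bothmer and Ranestad (2009). Degenerating the graph of a logarithmic differential to a sum of conormal varieties is an idea from the theory of characteristic cycles (Ginsburg, 1986); we verify the case we need directly. Our computation of the Galois group follows the strategy of Harris (1979).

### 1.2 Roadmap and Notation

Section 2 derives the equations, Section 3 states the results, and Section 4 works out small cases. Section 5 discusses what remains open. All proofs are in the appendices.

We write $[k]=\{1,\dots,k\}$, and $M_j$ for the $j$-th row of a matrix $M$, viewed as a column vector. The entrywise product of matrices is $\circ$. For complex vectors, $x\cdot y=x^\top y$, without conjugation. The symmetric group on $N$ letters is $\mathfrak S_N$.

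A property holds for *generic* parameters if it holds outside a proper algebraic subset. A solution of a square system is *nondegenerate* if the Jacobian there is invertible.

## 2 Setup and Methodology

### 2.1 The Optimality Equations

Let $\hat X\in\mathbb R^{n\times d}$ hold the estimated latent positions and $Z\in\mathbb R^{n\times p}$ the covariates. For $\alpha>0$, let $\hat B=\hat B(\alpha)$ minimize

$$
\frac1{nd}\|\hat X-Z\beta\|_F^2+\frac{\alpha}{\sqrt d}\sum_{j=1}^p\|\beta_j\|
\qquad\text{over }\beta\in\mathbb R^{p\times d}.
$$

Put $R=Z^\top Z/n$, $U=Z^\top\hat X/n$ and $\kappa=d\alpha^2/4$. The subgradient conditions say that $(U-R\hat B)_j$ equals $\sqrt\kappa\,\hat B_j/\|\hat B_j\|$ if $\hat B_j\ne0$, and has norm at most $\sqrt\kappa$ otherwise.

Let $S$ index the nonzero rows of $\hat B$, let $k=|S|$, and suppose that $R_{SS}$ is invertible. Define

$$
J=R_{SS}^{-1},\qquad H=JU_S,\qquad \Theta=U_S-R_{SS}\hat B_S,\qquad t_j=\|\hat B_j\|/\sqrt\kappa,
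$$

and $T=\operatorname{diag}(t_1,\dots,t_k)$. Then $\hat B_S=T\Theta$, and

$$
(J+T)\Theta=H,\qquad \Theta_j\cdot\Theta_j=c_j\quad(j\in[k]), \tag{1}
$$

with every $c_j=\kappa$. We study (1) over $\mathbb C$. The unknowns are $(\Theta,T)$. The parameters are a symmetric $k\times k$ matrix $J$, a $k\times d$ matrix $H$ and a vector $c$.

For an invertible diagonal matrix $\gamma$, the system is preserved by

$$
(\Theta,T,J,H,c)\mapsto(\gamma\Theta,\ \gamma^{-2}T,\ \gamma^{-1}J\gamma^{-1},\ \gamma^{-1}H,\ \gamma^2c). \tag{2}
$$

Thus all choices of $c\in(\mathbb C^*)^k$ are equivalent.

We call $\alpha$ a *knot of order $k$* if $|S|=k$ and $\|(U-R\hat B)_l\|^2=\kappa$ for some $l\notin S$. This covers both the entry and the exit of a covariate. With $b=JR_{Sl}$ and $u=U_l-H^\top R_{Sl}$, a knot solves (1) together with

$$
c_1=\dots=c_k=\kappa=(u+\Theta^\top b)\cdot(u+\Theta^\top b), \tag{3}
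$$

where $\kappa$ is now an unknown.

### 2.2 Combinatorial Ingredients

All partitions named $\lambda$ or $\mu$ are *strict*, meaning that their parts are distinct. We write $|\lambda|$ for the sum of the parts, $\ell(\lambda)$ for their number, and $\rho_r=(r,r-1,\dots,1)$.

Let $g^{\lambda/\mu}$ count the ways to pass from $\mu$ to $\lambda$ through strict partitions, adding one box at a time. Equivalently, it counts standard shifted tableaux of shape $\lambda/\mu$. Put $g^\lambda=g^{\lambda/\emptyset}$.

The *Lascoux coefficients* $\psi_\lambda$ are defined by $\psi_\emptyset=1$ and the expansion in Schur polynomials

$$
\prod_{1\le i\le j\le r}\frac1{1-x_i-x_j}=\sum_{\ell(\lambda)=r}\psi_\lambda\,s_{\lambda-\rho_r}(x_1,\dots,x_r). \tag{4}
$$

Equivalently, $\psi_\lambda$ is the sum of all $r\times r$ minors of Pascal's matrix $\left[\binom ij\right]_{i,j\ge0}$ in rows $\lambda_r-1<\dots<\lambda_1-1$ (Laksov et al., 1989; see also Manivel et al., 2020). Define

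$$
a(k,r)=\sum_{|\lambda|=k,\ \ell(\lambda)=r}\psi_\lambda g^\lambda,\qquad a_k=\sum_{r\ge0}a(k,r).
$$

Finally, consider the ring of Schur $Q$-functions (Macdonald, 1995, Section III.8) modulo the span of the $Q_\lambda$ with $\lambda_1>d$. Let $\sigma_\lambda$ be the image of $Q_\lambda$, and put

$$
\Psi_r=\sum_{\ell(\lambda)=r}\psi_\lambda\sigma_\lambda,\qquad \Psi=\sum_{r\ge0}\Psi_r .
$$

Let $C_d$ be $\prod_{1\le i\le j\le d}(1-x_i-x_j)$, with the $i$-th elementary symmetric polynomial replaced by $\sigma_{(i)}$. For $\mu\subseteq\rho_d$, let $\omega_\mu$ be the coefficient of $\sigma_{\rho_d}$ in $\sigma_\mu C_d\Psi^2$. These integers depend on $d$ but not on $k$.

## 3 Main Results

Our statements about the estimator use one assumption on the data.

**Assumption 1.** The matrix $\hat X$ has rank $d$, and the conditional distribution of $Z$ given $\hat X$ has a Lebesgue density.

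For a binary network, $\hat X$ takes finitely many values, so the second condition holds whenever $Z$ has a density. It also holds for a weighted network whose edge weights have a joint density with $Z$. No linear model is assumed.

### 3.1 The Number of Solutions

**Theorem 3.1.** *Let $k,d\ge1$ and $c\in(\mathbb C^*)^k$. For generic $(J,H)$, system (1) has exactly*

$$
N(k,d)=\sum_{\mu\subseteq\rho_d}\omega_\mu\sum_{\substack{\ell(\lambda)=d\\|\lambda|=|\mu|+k}}\psi_\lambda\,g^{\lambda/\mu} \tag{5}
$$

*complex solutions, all nondegenerate. If $d\ge k$, then*

$$
N(k,d)=\sum_{j=0}^k\binom kj a_j\,a_{k-j}. \tag{6}
$$

**Corollary 3.2.** *For fixed $d$, we have $2^k\le N(k,d)=O((2d)^k)$. For $d\ge k$, we have $2^{-k}\sqrt{k!}\le N(k,d)\le8^k\sqrt{k!}$.*

The numbers $a_k$ in (6) count the solutions of another problem. The Max-Cut semidefinite program minimizes $\operatorname{tr}(JW)$ over positive semidefinite $k\times k$ matrices $W$ with unit diagonal. Its critical equations are

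$$
(J+T)W=0,\qquad W_{jj}=1\quad(j\in[k]), \tag{7}
$$

with $T$ diagonal and $W$ symmetric.

**Theorem 3.3.** *For generic $J$ and $1\le r\le k$, system (7) has exactly $a(k,r)$ complex solutions in which $W$ has rank $r$.*

These three results are proved in Appendix B.

### 3.2 Galois Groups and Closed Forms

A large solution count does not by itself rule out a formula. For $d=1$ there are $2^k$ solutions, and each is rational in $J$, $H$ and $\sqrt\kappa$. Nothing of this kind happens in higher dimensions.

**Theorem 3.4.** *Let $k\ge1$, $d\ge2$ and $N=N(k,d)$.*

*(a) For each fixed $c\in(\mathbb C^*)^k$, the Galois group of (1) over $\mathbb C(J,H)$ is $\mathfrak S_N$.*

*(b) For generic $(J,H,b,u)$, the knot system (1), (3) also has exactly $N$ solutions. Its Galois group over $\mathbb C(J,H,b,u)$ is $\mathfrak S_N$.*

The proof is in Appendix C. To state the consequence for the estimator, let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\hat X$ and $Z$.

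**Theorem 3.5.** *Suppose that Assumption 1 holds and $d\ge2$. Fix $\alpha_0>0$. Almost surely, the following hold for all $1\le k\le n-d-2$.*

*(a) If $\hat B(\alpha_0)$ has $k$ nonzero rows, then every entry of those rows has degree exactly $N(k,d)$ over $\mathbb F(\alpha_0)$.*

*(b) If $\alpha$ is a knot of order $k$, then $\alpha^2$ has degree exactly $N(k,d)$ over $\mathbb F$.*

*In both cases, the minimal polynomial has Galois group $\mathfrak S_{N(k,d)}$. In particular, these quantities are expressible in radicals if and only if $k=1$.*

The proof is in Appendix D.

**Remark 3.6.** The first knot has order $0$, and its square lies in $\mathbb F$. The second has order $1$, and $N(1,d)=2$ accounts for the quadratic formula in Lemma F.3 of Fuchs-Kreiß and Levin (2025). Theorem 3.5 shows that their formulas have no counterpart once two covariates are active.

## 4 Examples

### 4.1 Small Degrees

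The values $a_0,\dots,a_6$ are $1,1,2,5,14,43,144$. For instance, the partitions $(5)$, $(4,1)$ and $(3,2)$ give $a_5=16\cdot1+7\cdot3+3\cdot2$. The nonzero weights for small $d$ are as follows.

- For $d=1$: $\omega_1=1$.
- For $d=2$: $\omega_{21}=1$, $\omega_2=-1$, $\omega_1=2$.
- For $d=3$: $\omega_{321}=1$, $\omega_{32}=-2$, $\omega_{31}=5$, $\omega_{21}=-9$, $\omega_3=-3$, $\omega_2=6$.

Formulas (5) and (6) then give the following values of $N(k,d)$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d=1$ | 2 | 4 | 8 | 16 | 32 |
| $d=2$ | 2 | 6 | 20 | 70 | 252 |
| $d=3$ | 2 | 6 | 22 | 90 | 396 |
| $d\ge k$ | 2 | 6 | 22 | 92 | 426 |

The first row counts sign patterns. The second agrees with the bound of Baillieul and Byrnes (1982).

### 4.2 Two Active Covariates

Let $k=2$, $c=(1,1)$ and $J_{12}=1$. Put $s_j=H_j\cdot H_j$ and $s_{12}=H_1\cdot H_2$. Let $x,y$ be the diagonal entries of $J+T$, and let $\delta=xy-1$ be its determinant. For $\delta\ne0$, system (1) becomes

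$$
s_1y^2-2s_{12}y+s_2=\delta^2=s_2x^2-2s_{12}x+s_1 .
$$

Eliminating $x$ and $y$ leaves the sextic

$$
\left(\delta^3-(s_1+s_2+s_1s_2)\delta-2s_1s_2\right)^2=4s_{12}^2(\delta+1)(\delta+s_1)(\delta+s_2).
$$

Integer data need not be generic, but very small integer data can already defeat radicals. Take

$$
Z=\begin{bmatrix}2&-1\\0&1\end{bmatrix},\qquad \hat X=\begin{bmatrix}0&3\\2&-1\end{bmatrix},\qquad\alpha=\sqrt2 .
$$

Both covariates are active, and $(s_1,s_2,s_{12})=(2,5,1)$. The sextic factors as

$$
(\delta+3)(\delta^5-3\delta^4-25\delta^3+31\delta^2+164\delta+120).
$$

The quintic is irreducible modulo $7$ and has exactly three real roots, so its Galois group is $\mathfrak S_5$. At the minimizer, $J+T$ is positive definite, so $\delta\approx3.753$ is a root of the quintic. Since $t_j=\|\hat B_j\|$, the matrix $\hat B$ is not expressible in radicals.

## 5 Discussion and Conclusion

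We have determined the degree and Galois group of the multi-response group LASSO and of its knots. Any sequential version of the covariance test with $d\ge2$ must locate its later knots by means other than radicals. This is a statement about exact formulas. The problem is convex and can still be solved numerically.

Several questions remain. Formula (5) has terms of both signs, and a positive formula for $d<k$ would be welcome. We have not determined how many of the solutions can be real. Finally, Assumption 1 excludes intercepts and categorical covariates. Structured designs can have smaller degrees, as orthogonal designs do, and it would be useful to classify those whose whole path is solvable.

## References

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9.

Baillieul, J. and Byrnes, C. I. (1982). Geometric critical point analysis of lossless power system models. *IEEE Trans. Circuits Syst.* 29.

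Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3.

Brandt, M., Bruce, J., Brysiewicz, T., Krone, R. and Robeva, E. (2017). The degree of SO(n). arXiv:1701.03200.

Chu, M. T. and Watterson, J. L. (1993). On a multivariate eigenvalue problem, Part I. *SIAM J. Sci. Comput.* 14.

Cifuentes, D., Harris, C. and Sturmfels, B. (2020). The geometry of SDP-exactness in quadratic optimization. *Math. Program.* 182.

Edidin, D. and Graham, W. (1998). Equivariant intersection theory. *Invent. Math.* 131.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32.

Fuchs-Kreiß, A. and Levin, K. (2025). Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772.

Ginsburg, V. (1986). Characteristic varieties and vanishing cycles. *Invent. Math.* 84.

Graf von Bothmer, H.-C. and Ranestad, K. (2009). A general formula for the algebraic degree in semidefinite programming. *Bull. Lond. Math. Soc.* 41.

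Harris, J. (1979). Galois groups of enumerative problems. *Duke Math. J.* 46.

Kim, M., Rosenthal, J. and Wang, X. (2004). Pole placement and matrix extension problems: a common point of view. *SIAM J. Control Optim.* 42.

Kleiman, S. L. (1974). The transversality of a general translate. *Compositio Math.* 28.

Laksov, D., Lascoux, A. and Thorup, A. (1989). On Giambelli's theorem on complete correlations. *Acta Math.* 162.

Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* 42.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Manivel, L., Michałek, M., Monin, L., Seynnaeve, T. and Vodička, M. (2020). Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming. arXiv:2011.08791.

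Nie, J. and Ranestad, K. (2009). Algebraic degree of polynomial optimization. *SIAM J. Optim.* 20.

Nie, J., Ranestad, K. and Sturmfels, B. (2010). The algebraic degree of semidefinite programming. *Math. Program.* 122.

Pragacz, P. (1991). Algebro-geometric applications of Schur S- and Q-polynomials. In *Topics in Invariant Theory*, Lecture Notes in Math. 1478.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B* 68.

## A Supporting Results on Lagrangian Grassmannians

This appendix places (1) in a compact space in which none of its solutions escape to infinity.

Give $\mathbb C^m\oplus\mathbb C^m$ coordinates $(x,y)$ and the symplectic form $x\cdot y'-y\cdot x'$. Let $\mathrm{LG}_m$ be the variety of Lagrangian subspaces $\Lambda$. The graphs $\{y=Yx\}$ of symmetric matrices form a dense open subset.

The cotangent space at $\Lambda$ is $\operatorname{Sym}^2\Lambda$. We view its elements as symmetric matrices

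$$
\xi=\begin{bmatrix}\xi_{xx}&\xi_{xy}\\\xi_{yx}&\xi_{yy}\end{bmatrix}
$$

with columns in $\Lambda$. At a graph, $\xi$ is the covector $\operatorname{tr}(\xi_{xx}\,\mathrm dY)$.

For a fixed Lagrangian $L$, the locus $\Omega_r=\{\Lambda:\dim(\Lambda\cap L)=r\}$ is smooth, with conormal space $\operatorname{Sym}^2(\Lambda\cap L)$. We write $c(E)$ for the total Chern class of a bundle and $s(E)=1/c(E)$ for its Segre class.

We use two published results.

- **Pragacz (1991).** Fix an isotropic flag $F_1\subset\dots\subset F_m$. For $\lambda\subseteq\rho_m$, let $\sigma_\lambda$ be the class of $\{\Lambda:\dim(\Lambda\cap F_{m+1-\lambda_i})\ge i\text{ for all }i\le\ell(\lambda)\}$, and put $\sigma_\lambda=0$ otherwise. The nonzero classes form a basis of the Chow ring $A^*(\mathrm{LG}_m)$. The map $Q_\lambda\mapsto\sigma_\lambda$ is a ring homomorphism, and $\sigma_{(i)}=c_i(\Lambda^*)$.
- **Kleiman (1974).** Given two morphisms from smooth complex varieties to a homogeneous space of a connected algebraic group, a generic translate of one is transverse to the other.

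Thus the ring in Section 2.2 is $A^*(\mathrm{LG}_d)$, with $C_d=c(\operatorname{Sym}^2\Lambda)$ and $\omega_\mu=\int\sigma_\mu C_d\Psi^2$. We use the symbols $\Psi_r$ and $\Psi$ on every $\mathrm{LG}_m$.

**Lemma A.1.** *Let $\widetilde\Omega_r(L)=\{(\Lambda,K):K\subseteq\Lambda\cap L,\ \dim K=r\}$. This is a smooth variety of dimension $\dim\mathrm{LG}_m-\binom{r+1}2$. The pushforward of $s(\operatorname{Sym}^2K)$ to $\mathrm{LG}_m$ is $\Psi_r$.*

*Proof.* The variety is an $\mathrm{LG}_{m-r}$-bundle over the Grassmannian of $r$-planes in $L$, which gives the first claim.

Take $F_m=L$ and $\lambda\subseteq\rho_m$ of length $r$. On that Grassmannian, $s_{\lambda-\rho_r}(K^*)$ is the class of $\{K:\dim(K\cap F_{m+1-\lambda_i})\ge i\text{ for all }i\}$. The preimage of this locus maps onto the Schubert variety defining $\sigma_\lambda$. The map is birational, because a general point of that Schubert variety has $\dim(\Lambda\cap L)=r$. Hence $s_{\lambda-\rho_r}(K^*)$ pushes forward to $\sigma_\lambda$. Both classes vanish if $\lambda_1>m$. Now apply (4) to the Chern roots of $K^*$. ∎

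Taking direct sums embeds

$$
\mathcal X=(\mathrm{LG}_1)^k\times\mathrm{LG}_d
$$

in $\mathrm{LG}_{k+d}$. We label the projective lines by $1,\dots,k$ and the last factor by $0$. We write $\Lambda_j$ for the summands of $\Lambda\in\mathcal X$, and $\xi^{(j)}\in\operatorname{Sym}^2\Lambda_j$ for the diagonal blocks of $\xi$. Let $h_j$ be the class of a point on the $j$-th line, and let $e_i(h)$ be the elementary symmetric polynomials in these classes.

**Lemma A.2.** *The restriction of $\sigma_\lambda$ to $\mathcal X$ is $\sum_\mu g^{\lambda/\mu}e_{|\lambda|-|\mu|}(h)\,\sigma_\mu$, where $\sigma_\mu$ is taken on $\mathrm{LG}_d$.*

*Proof.* We have $c(\Lambda^*)=c(\Lambda_0^*)\prod_j(1+h_j)$ and $h_j^2=0$. By Pragacz's theorem, splitting off one line therefore acts through the coproduct $Q_\lambda\mapsto\sum_\mu Q_\mu\otimes Q_{\lambda/\mu}$. Here $Q_{\lambda/\mu}$ maps to $1$ if $\lambda=\mu$, to $h_j$ if $\lambda/\mu$ is one box, and to $0$ otherwise. Repeat this $k$ times. ∎

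Let $G_m$ be the group of maps $(x,y)\mapsto(Ox,O(y+Yx))$, with $O$ complex orthogonal and $Y$ symmetric.

**Lemma A.3.** *The group $G_m$ has finitely many orbits on $\mathrm{LG}_m$. A covector $\xi$ is conormal to its orbit if and only if*

$$
\xi_{xx}=0\quad\text{and}\quad\xi_{xy}=\xi_{yx}. \tag{8}
$$

*Proof.* A Lagrangian is specified by its projection to the $x$-space and a symmetric form on that projection. The matrices $Y$ shift this form arbitrarily. By Witt's theorem, the orthogonal group has finitely many orbits on subspaces. This proves the first claim.

The vector field generated by a symmetric $Y$ pairs with $\xi$ to give $\operatorname{tr}(Y\xi_{xx})$. The one generated by a skew-symmetric $A$ gives $2\operatorname{tr}(A\xi_{yx})$. All these pairings vanish exactly when (8) holds. ∎

From now on, let

$$
L=\left\{y=-\begin{bmatrix}J&-H\\-H^\top&0\end{bmatrix}x\right\},\qquad
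\mathcal D=\{(\Lambda,K)\in\widetilde\Omega_d(L):\Lambda\in\mathcal X\}.
$$

**Lemma A.4.** *For $(J,H)$ in a dense Zariski open set $\mathcal U$, the following hold.*

*(a) The map $\widetilde\Omega_d(L)\to\mathrm{LG}_{k+d}$ is transverse to $\mathcal X$. In particular, $\mathcal D$ is smooth of dimension $k$.*

*(b) If $\Lambda\in\mathcal X$, $\xi\in\operatorname{Sym}^2(\Lambda\cap L)$, and every block $\xi^{(j)}$ satisfies (8), then $\xi=0$.*

*Proof.* The group $G=G_1^k\times G_d$ has finitely many orbits on $\mathcal X$. By Kleiman's theorem, a generic Lagrangian satisfies (a) and has all its loci $\Omega_r$ transverse to all these orbits. Both properties are preserved when the Lagrangian is moved by $G$. Such a move can set the lower right block of its matrix to zero, so both hold for our $L$ when $(J,H)$ is generic.

In (b), the covector $\xi$ annihilates the tangent spaces at $\Lambda$ to both $\Omega_r$ and the $G$-orbit. These spaces span the whole tangent space, so $\xi=0$. ∎

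**Lemma A.5.** *For $c\in(\mathbb C^*)^k$, the solutions of (1) correspond bijectively to the points $(\Lambda,K,\xi)$ of the bundle $\operatorname{Sym}^2K$ over $\mathcal D$ that satisfy*

$$
\xi^{(j)}_{xx}=c_j\quad(j\in[k]),\qquad\xi^{(0)}_{xx}=I_d. \tag{9}
$$

*Moreover, for each compact subset of $\mathcal U$ there is a constant $C$ such that, for all $(J,H)$ in that subset and all $c\in\mathbb C^k$, every solution of (1) obeys*

$$
\|\Theta\|+\|\Theta\Theta^\top\|+\max_j|c_jt_j|\le C(1+\|c\|). \tag{10}
$$

*Proof.* Given a solution, the matrix $Y=H^\top\Theta=\Theta^\top(J+T)\Theta$ is symmetric. Let $\Lambda$ be the graph of $\operatorname{diag}(T,Y)$. Let $\Xi$ be the matrix with $x$-part $\left[\begin{smallmatrix}\Theta\\I\end{smallmatrix}\right]$ and $y$-part $\left[\begin{smallmatrix}T\Theta\\Y\end{smallmatrix}\right]$. Its columns span a $d$-plane $K\subseteq\Lambda\cap L$, and $\xi=\Xi\Xi^\top$ satisfies (9).

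Conversely, (9) forces each $\Lambda_j$ to project onto its $x$-space, so $\Lambda$ is the graph of some $\operatorname{diag}(T,Y)$. The matrix $\xi_{xx}$ has rank at most $d$ and lower right block $I_d$. It therefore equals $\left[\begin{smallmatrix}\Theta\\I\end{smallmatrix}\right]\left[\begin{smallmatrix}\Theta\\I\end{smallmatrix}\right]^\top$ for a unique $\Theta$, and $K$ is the column space of $\xi$. The inclusion $K\subseteq L$ reads $(J+T)\Theta=H$ and $Y=H^\top\Theta$.

For the bound, Lemma A.4(b), compactness and homogeneity give

$$
\|\xi\|\le C'\sum_{j=0}^k\left(\|\xi^{(j)}_{xx}\|+\|\xi^{(j)}_{xy}-\xi^{(j)}_{yx}\|\right)
$$

for all $\Lambda\in\mathcal X$ and $\xi\in\operatorname{Sym}^2(\Lambda\cap L)$. Apply this to $\xi=\Xi\Xi^\top$, whose construction is valid for every $c$. The differences on the right vanish. The entries of $\Theta$ and $\Theta\Theta^\top$, and the numbers $c_jt_j$, are all entries of $\xi$. ∎

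## B Proofs for Section 3.1

Let $E=\operatorname{Sym}^2\Lambda$ on $\mathrm{LG}_d$. Its rank and the dimension of $\mathrm{LG}_d$ both equal $e=\binom{d+1}2$. Write the points of $E\oplus\mathcal O$ as $(\Lambda,\xi,\epsilon)$, and let $\mathbb C^*$ scale the fibres.

An invariant cycle $\Gamma$ in $E$ or $E\oplus\mathcal O$ has an equivariant class in $A^*(\mathrm{LG}_d)[\zeta]$ (Edidin and Graham, 1998). Here $\zeta$ is the class of $\{\epsilon=0\}$. Let $\langle\Gamma\rangle$ be the value of the class of $\Gamma$ at $\zeta=1$.

The main step is to find the class of the last condition in (9). Let $\Gamma_0$ be the closure of $\{\xi_{xx}=\epsilon I,\ \epsilon\ne0\}$.

**Lemma B.1.** $\langle\Gamma_0\rangle=c(E)\Psi^2$.

*Proof.* **Step 1: deformation.** For $\tau\in\mathbb C$, consider the equation $\xi_{xx}+\tau\xi_{xy}=\epsilon I$ with $\epsilon\ne0$. It says that $\Lambda$ is the graph of some $Y$ and that $\xi_{xx}=\epsilon(I+\tau Y)^{-1}$. The solutions thus form a smooth irreducible family with coordinates $(Y,\epsilon,\tau)$, on which $\xi_{xy}=\xi_{xx}Y$ is symmetric.

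Take the closure of this family in $(E\oplus\mathcal O)\times\mathbb C$. Its fibre at $\tau=0$ has pure dimension $e+1$. The part of that fibre with $\epsilon=0$ satisfies (8). By Lemma A.3, this part lies in finitely many conormal bundles, so it has dimension at most $e$. Hence the fibre, as a cycle, is $\Gamma_0$.

For $\tau\ne0$, the map $(x,y)\mapsto(x,x+\tau y)$ trivializes the family. It carries each fibre to the closure $\Gamma'$ of $\{\xi_{xy}=\epsilon I,\ \epsilon\ne0\}$. This map belongs to the connected group of symplectic similitudes, so it preserves classes. Therefore $\langle\Gamma_0\rangle=\langle\Gamma'\rangle$.

**Step 2: specialization.** The class of $\Gamma'$ equals the class in $E$ of the cycle $\Gamma'\cap\{\epsilon=0\}$, which has dimension $e$. Put $L_x=\{y=0\}$ and $L_y=\{x=0\}$. On this cycle $\xi_{xy}=0$, which means that

$$
\xi\in\operatorname{Sym}^2(\Lambda\cap L_x)\oplus\operatorname{Sym}^2(\Lambda\cap L_y).
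$$

The cycle is therefore supported on the conormal bundles of the strata

$$
\Omega_{r,s}=\{\dim(\Lambda\cap L_x)=r,\ \dim(\Lambda\cap L_y)=s\},\qquad r+s\le d.
$$

We claim that each conormal bundle occurs with multiplicity one.

The group $\mathrm{GL}_d$, acting by $(x,y)\mapsto(gx,g^{-\top}y)$, preserves $\Gamma'$ and is transitive on each stratum. Splitting the coordinates into blocks of sizes $r$, $s$ and $d-r-s$, we may thus work near $\{y_1=0,\ x_2=0,\ y_3=x_3\}$. Nearby Lagrangians have the form

$$
(y_1,-x_2,y_3)=W(x_1,y_2,x_3),
$$

with $W$ symmetric and close to $\operatorname{diag}(0,0,I)$. As local coordinates, take $W_1=W_{11}-W_{13}W_{33}^{-1}W_{31}$, $W_2=W_{22}$, and the remaining entries $z$ of $W$. Where $\Lambda$ is the graph of $Y$,

$$
\det Y=\pm\det W_{33}\,\frac{\det W_1}{\det W_2}.
$$

For $\epsilon\ne0$, the variety $\Gamma'$ is given by $\xi_{xx}=\epsilon Y^{-1}$, that is, by $\xi=\epsilon\,\mathrm d\log\det Y$. Let $(W_1^*,W_2^*,z^*)$ be the dual cotangent coordinates. Where $W_1^*$ and $W_2^*$ are invertible, $\Gamma'$ is consequently the manifold

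$$
W_1=\epsilon(W_1^*)^{-1},\qquad W_2=-\epsilon(W_2^*)^{-1},\qquad z^*=\epsilon\,\mathrm d\log\det W_{33}.
$$

On this manifold $\epsilon$ is a coordinate, and its zero set is an open part of the conormal bundle of $\Omega_{r,s}$. This proves the claim.

**Step 3: summation.** Pairs of complementary Lagrangians form one dense orbit of the symplectic group. By Kleiman's theorem, the fibre product of $\widetilde\Omega_r(L_x)$ and $\widetilde\Omega_s(L_y)$ over $\mathrm{LG}_d$ is therefore transverse. It is empty if $r+s>d$. Otherwise it is an $\mathrm{LG}_{d-r-s}$-bundle over the flag variety of orthogonal pairs $(K,K')$, so it is irreducible.

The subbundle $\operatorname{Sym}^2K\oplus\operatorname{Sym}^2K'$ of the pullback of $E$ maps birationally onto the closure of the conormal bundle of $\Omega_{r,s}$. At $\zeta=1$, the class of this subbundle is $c(E)\,s(\operatorname{Sym}^2K)\,s(\operatorname{Sym}^2K')$. By Lemma A.1 and transversality, it pushes forward to $c(E)\Psi_r\Psi_s$. Summing over $r$ and $s$ completes the proof. ∎

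*Proof of Theorem 3.1.* The total space of $\operatorname{Sym}^2K$ over $\mathcal D$ is smooth of dimension $k+e$, and (9) consists of $k+e$ equations. By generic smoothness, they cut out finitely many reduced points when their right-hand sides are generic. A block-diagonal change of coordinates brings the right-hand sides to $(c,I_d)$. So the same holds for (9) itself when $(J,H)$ is generic.

Likewise, the solutions of (1) are nondegenerate, by generic smoothness of $(J,\Theta,T)\mapsto(J,H,c)$ and the scaling (2).

Let $\mathbb P$ be the bundle of lines in $\operatorname{Sym}^2K\oplus\mathcal O$ over $\mathcal D$. In this smooth projective variety, impose

$$
\xi^{(j)}_{xx}=c_j\epsilon\quad(j\in[k]),\qquad(\Lambda_0,\xi^{(0)},\epsilon)\in\Gamma_0 .
$$

At a solution with $\epsilon=0$, every block of $\xi$ would satisfy (8). Lemma A.4(b) would then force $\xi=0$, which is impossible in $\mathbb P$. The intersection therefore consists exactly of the reduced points counted by (9).

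Each of the first $k$ conditions has class $\zeta=c_1(\mathcal O_{\mathbb P}(1))$. The class $\zeta^{e+i}$ pushes forward to $s_i(\operatorname{Sym}^2K)$ on $\mathcal D$. Lemmas A.5, B.1 and A.1 now give

$$
N(k,d)=\int_{\mathcal D}c(E)\,\Psi(\Lambda_0)^2\,s(\operatorname{Sym}^2K)
=\int_{\mathcal X}c(E)\,\Psi(\Lambda_0)^2\,\Psi_d(\Lambda), \tag{11}
$$

where the arguments indicate the Grassmannian from which each class is pulled back. Expanding $\Psi_d(\Lambda)$ by Lemma A.2 yields (5).

Now let $d=k$, so that $H$ is invertible. Then $L$ is the graph of a linear isomorphism from the sum of the first $k$ symplectic planes to the last summand. This isomorphism reverses the sign of the symplectic form. A point of $\mathcal X$ lies under $\mathcal D$ exactly when $\Lambda_0$ is the image of $\Lambda_1\oplus\dots\oplus\Lambda_k$. Thus $\mathcal D\cong(\mathbb P^1)^k$ and $K\cong\Lambda_0\cong\Lambda_1\oplus\dots\oplus\Lambda_k$.

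The factors $c(E)$ and $s(\operatorname{Sym}^2K)$ in (11) then cancel. Lemma A.2, without the last factor, gives $\Psi(\Lambda_0)=\sum_ja_je_j(h)$. Since $\int e_j(h)e_{k-j}(h)=\binom kj$, we obtain (6) for $d=k$.

Finally, the triples $(J,\Theta,T)$ with $\det(J+T)=0$ form a hypersurface, which cannot dominate the space of $(J,H,c)$. For generic parameters, (1) is therefore equivalent to

$$
\left[(J+T)^{-1}HH^\top(J+T)^{-1}\right]_{jj}=c_j\quad(j\in[k]).
$$

For every $d\ge k$, the matrix $HH^\top$ is a generic symmetric matrix. Hence $N(k,d)=N(k,k)$. ∎

*Proof of Corollary 3.2.* For diagonal $J$ and generic $H$, system (1) separates into $k$ systems with two nondegenerate solutions each. These persist under perturbation, so $N(k,d)\ge2^k$.

The minors of Pascal's matrix are nonnegative, its principal minors equal one, and its $i$-th row sums to $2^i$. Hence $1\le\psi_\lambda\le2^{|\lambda|}$. In (5), each of the $k$ added boxes goes into one of $d$ rows. This gives $N(k,d)\le(2d)^k\sum_\mu2^{|\mu|}|\omega_\mu|$.

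Schur's identity $\sum_{|\lambda|=k}2^{k-\ell(\lambda)}(g^\lambda)^2=k!$ has at most $2^k$ terms. It follows that $2^{-k}\sqrt{k!}\le a_k\le4^k\sqrt{k!}$. Substituting in (6) gives the remaining bounds. ∎

*Proof of Theorem 3.3.* Omit the factor $\mathrm{LG}_d$, take $L=\{y=-Jx\}$, and let $K$ have dimension $r$. The proof of Lemma A.4 applies unchanged. Now $\mathcal D$ is empty or smooth of dimension $k-\binom{r+1}2$, and the total space of $\operatorname{Sym}^2K$ has dimension $k$.

For generic $c$, the equations $\xi^{(j)}_{xx}=c_j$ cut out finitely many reduced points. None lies in the lower-dimensional locus where $\operatorname{rank}\xi<r$. By scaling, the same holds for $c=(1,\dots,1)$ and generic $J$. Setting $W=\xi_{xx}$ identifies these points with the rank-$r$ solutions of (7).

Lemma A.4(b) again excludes solutions at $\epsilon=0$. By Lemmas A.1 and A.2, the count is

$$
\int_{\mathbb P}\zeta^k=\int_{(\mathbb P^1)^k}\Psi_r=a(k,r).\qquad∎
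$$

## C Proof of Theorem 3.4

The Galois group of a family of polynomial systems equals its monodromy group (Harris, 1979). We first let $c$ vary, and consider

$$
\pi:(J,\Theta,T)\mapsto(J,H,c),\qquad H=(J+T)\Theta,\quad c_j=\Theta_j\cdot\Theta_j .
$$

This is a dominant map between affine spaces of equal dimension. Consequently, a nonzero rational function on the source is defined and nonzero at every point of a generic fibre.

Where $M=(J+T)^{-1}$ exists, the solutions of (1) are the critical points of

$$
F(t)=\operatorname{tr}(H^\top MH)+\sum_jc_jt_j .
$$

The Hessian of $F$ is $2M\circ(\Theta\Theta^\top)$, where $\Theta=MH$.

**Lemma C.1.** *For $d\ge2$, the monodromy group of $\pi$ is 2-transitive.*

*Proof.* Near a generic parameter, take two distinct holomorphic branches $(\Theta,T)$ and $(\Theta',T')$ of solutions. Put

$$
D=\Theta-\Theta',\qquad\Sigma=\Theta+\Theta',\qquad\Delta=T'-T,\qquad P=2J+T+T'.
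$$

The two solutions have the same $H$ and $c$ precisely when

$$
PD=\Delta\Sigma,\qquad D_j\cdot\Sigma_j=0\quad(j\in[k]). \tag{12}
$$

We claim that no $\Delta_{jj}$ and no $D_j\cdot D_j$ vanishes identically.

This claim suffices. Where these quantities are nonzero, (12) determines the diagonal of $P$, and then $\Sigma$, as regular functions of $\Delta$, $D$ and the off-diagonal entries of $P$. Together with $T$, these are free coordinates. So the ordered pairs of distinct solutions over generic parameters form an open subset of an irreducible variety. That subset is connected, which is 2-transitivity.

To prove the claim, let $f$ and $f'$ be the critical values of $F$ on the two branches. Since $\partial F/\partial t=0$ at a solution,

$$
\mathrm df=2\operatorname{tr}(\Theta^\top\mathrm dH)-\operatorname{tr}(\Theta\Theta^\top\mathrm dJ)+\sum_jt_j\,\mathrm dc_j .
$$

Call a direction in parameter space *null* if it has $\dot J=0$ and lies in the kernel of the Hessian of $f-f'$. Along a null direction, the derivatives of $D$, $\Delta$ and $\Theta\Theta^\top-\Theta'\Theta'^\top$ vanish. The branches therefore have common derivatives $V=\dot\Theta=\dot\Theta'$ and $\dot T=\dot T'$. Differentiating (1) on both branches, we obtain

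$$
VD^\top+DV^\top=0,\qquad\Delta V=\dot TD,\qquad PV+\dot T\Sigma=2\dot H. \tag{13}
$$

In particular, $V_i\cdot D_i=0$ for every $i$.

**Suppose that $\Delta_{jj}\equiv0$.** Then $\partial(f-f')/\partial c_j\equiv0$, so $\partial/\partial c_j$ is null. By (13),

$$
\Delta_{ii}\,V_i\cdot V_i=0\quad\text{for all }i,\qquad\text{where }V_i=\partial\Theta_i/\partial c_j .
$$

Each $V_i\cdot V_i$ is a rational function on the source of $\pi$. To see that it is not identically zero, it suffices to find one real nondegenerate solution with $V_i\ne0$. For $i=j$ any such solution works, because $2V_j\cdot\Theta_j=1$.

For $i\ne j$, take $T=I$ and real unit rows with $\Theta_i\perp\Theta_j$. Let $J$ vanish except for $J_{ij}=J_{ji}=\eta$. At $\eta=0$, this solution is nondegenerate and $V_j=\Theta_j/2$. For small $\eta\ne0$, the vector $V_j$ is thus not parallel to $\Theta_i$. The linearized equation $V_i+\eta V_j+\dot t_i\Theta_i=0$ then forces $V_i\ne0$.

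It follows that $\Delta=0$. Since $J+T$ is invertible, also $\Theta=\Theta'$, a contradiction. We may now assume that $\Delta$ is invertible.

**Suppose that $D_j\cdot D_j\equiv0$.** Note that $2D_j=\partial(f-f')/\partial H_j$. Consider directions that change only $H_j$.

If $D_j\not\equiv0$, differentiating $D_j\cdot D_j=0$ shows that the direction $\dot H_j=D_j$ is null. If $D_j\equiv0$, all such directions are null, and since $d\ge2$ we can choose $\dot H_j\ne0$ orthogonal to $\Sigma_j$. In either case there is a null direction with $\dot H\ne0$ and $\dot H_i\cdot\Sigma_i=0$ for all $i$.

By (12) and (13), the matrix $PV\Sigma^\top\Delta=PVD^\top P$ is skew-symmetric. Hence $PV\Sigma^\top$ has zero diagonal. The last equation of (13) now gives $\dot t_i\,\Sigma_i\cdot\Sigma_i=0$, and the middle one gives $\dot t_i\,D_i\cdot D_i=0$. Adding these yields $4c_i\dot t_i=0$. Thus $\dot T=0$, then $V=0$, and then $\dot H=0$, a contradiction. ∎

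**Lemma C.2.** *For $k,d\ge2$, there is a parameter with $c\in(\mathbb C^*)^k$ near which arbitrarily small loops act as a transposition.*

*Proof.* By (10), the map $\pi$ is proper over $\mathcal U\times(\mathbb C^*)^k$. Its fibres are affine, so it is finite there. We will find a fibre with exactly one ramification point, at which $\pi$ is a fold.

Let $v,w$ be the first two coordinate vectors of $\mathbb R^d$. Put $\Theta_1=v$ and $\Theta_l=v+w$ for $l\ge2$. Let $M$ be the symmetric matrix with

$$
M_{11}=k-1,\qquad M_{1l}=-1,\qquad M_{ll}=\tfrac12\qquad(l\ge2),
$$

and all other entries zero. It is invertible, so we may set $J=M^{-1}$, $T=0$ and $H=J\Theta$.

Here $M\circ(\Theta\Theta^\top)$ is the Laplacian of a star. The Hessian of $F$ thus has corank one, with kernel direction $\dot T=I$. The corresponding $V=\dot\Theta=-M\Theta$ has rows $V_1=(k-1)w$ and $V_l=(v-w)/2$. The third derivative of $F$ in this direction is $-6\sum_jV_j\cdot V_j\ne0$. So $\pi$ has a fold here: in suitable local coordinates, it squares one coordinate and fixes the others.

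The fold hypersurface is transverse to the kernel direction, along which $(J,H)$ is constant. It therefore projects onto an open set of pairs $(J,H)$, and so meets the preimage of $\mathcal U\times(\mathbb C^*)^k$. At its points near the one constructed, $J+T$ remains invertible and every $V_j\cdot V_j$ remains nonzero.

Choose such a fold point $(J,\Theta,T)$ whose image $q$ is a general point of a component $\mathcal B$ of the branch hypersurface. By finiteness and generic smoothness, the image of $\mathrm d\pi$ at every ramification point over $q$ is the tangent hyperplane to $\mathcal B$.

At a ramification point, a nonzero kernel vector $(V,\dot T)$ satisfies

$$
(J+T)V+\dot T\Theta=0,\qquad V_j\cdot\Theta_j=0\quad(j\in[k]). \tag{14}
$$

Substitution shows that the nonzero covector

$$
2\operatorname{tr}(V^\top\mathrm dH)-2\operatorname{tr}(V^\top\mathrm dJ\,\Theta)+\sum_j\dot t_j\,\mathrm dc_j
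$$

annihilates the image of $\mathrm d\pi$.

Let $(J,\Theta',T')$ be any ramification point over $q$. Its covector is proportional to that of our fold, so after scaling it has the same $V$ and $\dot T$. Subtract the two copies of (14) and pair row $j$ with $V_j$. This gives $(t_j'-t_j)\,V_j\cdot V_j=0$. Hence $T'=T$, and then $\Theta'=\Theta$.

The fold is thus the only ramification point over $q$. By properness, a small loop around $\mathcal B$ exchanges its two sheets and fixes all others. ∎

*Proof of Theorem 3.4.* **(a)** For $k=1$, the solutions are $t_1=-J\pm\sqrt{H_1\cdot H_1/c_1}$. The polynomial $H_1\cdot H_1$ is not a square when $d\ge2$, so the group is $\mathfrak S_2$.

Let $k\ge2$. A 2-transitive group containing a transposition is the full symmetric group, so $\pi$ has monodromy group $\mathfrak S_N$. Pull the family back along the Galois covering $(\gamma_j)\mapsto(\gamma_j^2)$ of $(\mathbb C^*)^k$. The new monodromy group is normal in $\mathfrak S_N$. It contains a transposition, since the small loops of Lemma C.2 lift to loops. It therefore equals $\mathfrak S_N$. By (2), the new family is the product of $(\mathbb C^*)^k$ with the family in which $c$ is fixed.

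**(b)** On the slice $b=0$, equation (3) just fixes $\kappa=u\cdot u$. At a generic point of this slice there are $N$ nondegenerate solutions, each of which continues to nearby parameters.

Near such a point there are no further solutions. Indeed, by (10), every solution satisfies

$$
|\kappa-u\cdot u|=|2b^\top\Theta u+b^\top\Theta\Theta^\top b|\le C\|b\|(1+|\kappa|).
$$

For small $b$, this confines $\kappa$ to a small neighbourhood of $u\cdot u\ne0$. Then (10) bounds $\Theta$ and $T$. Every solution is thus close to one of the $N$ solutions on the slice, and equals its continuation by the implicit function theorem.

Consequently, the generic count is $N$. The solutions also form an $N$-sheeted covering near any loop of generic points in the slice. Perturbing such loops shows that the monodromy group contains the group in part (a). It is therefore $\mathfrak S_N$. ∎

## D Proof of Theorem 3.5

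There are finitely many choices of active set $S$ and index $l\notin S$, so it suffices to treat one. Let $S'=S$ in part (a) and $S'=S\cup\{l\}$ in part (b). Condition on $\hat X$.

**Step 1: the Galois group for an indeterminate design.** Regard the entries of $Z$ as indeterminates. Split the columns of $Z$ indexed by $S'$ into their components along and orthogonal to the column space of $\hat X$. The first component is equivalent to $U_{S'}$. Given that component, $R_{S'S'}$ prescribes the Gram matrix of $|S'|$ vectors in $\mathbb C^{n-d}$.

Since $n-d>|S'|$, the tuples with a given invertible Gram matrix form a single nonempty orbit of $\mathrm{SO}_{n-d}(\mathbb C)$. Thus $Z\mapsto(R_{S'S'},U_{S'})$ is dominant with irreducible general fibre.

These statistics are birationally equivalent to $(J,H)$ in part (a), and to $(J,H,b,u,R_{ll})$ in part (b). The parameter field in Theorem 3.4 is therefore algebraically closed in $\mathbb C(Z)$. So each system has $N=N(k,d)$ solutions and Galois group $\mathfrak S_N$ over $\mathbb C(Z)$.

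**Step 2: the observed data.** Let $\mathbb F_0$ be the countable field generated by the entries of $\hat X$, together with $\alpha_0$ in part (a). The systems are defined over $\mathbb F_0(Z)$. Their Galois groups over this smaller field contain those over $\mathbb C(Z)$, and so also equal $\mathfrak S_N$.

By Assumption 1, the observed entries of $Z$ are almost surely algebraically independent over $\mathbb F_0$. Substituting them for the indeterminates is then a field isomorphism. In particular, $R_{SS}$ is invertible. By Section 2.1, the fitted solution or knot is one of the $N$ solutions.

**Step 3: the individual quantities.** The quantities in the theorem are $t_j\Theta_{jr}$ and $\alpha^2=4\kappa/d$. If one of them agreed on two solutions, 2-transitivity would make it agree on all of them. It therefore suffices to show that each takes at least two values for generic parameters.

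Take $J=I$ and a real $H$ with no zero entries. The choices $\Theta_j=\pm\sqrt\kappa\,H_j/\|H_j\|$ give nondegenerate solutions of (1). Since $t_j\Theta_j=H_j-\Theta_j$, the two signs give different values of $t_j\Theta_{jr}$, and this persists under perturbation.

For the knot system, take also $b=0$ and a real $u$ with $u\cdot H_1\ne0$. On the branches through these solutions, $\partial\kappa/\partial b_1=2u\cdot\Theta_1$ takes two different values. So $\kappa$ differs between branches.

Each quantity thus has $N$ distinct conjugates, permuted by $\mathfrak S_N$. Finally, $N(1,d)=2$ and $N(2,d)=6$ by (6), while $N(k,d)\ge8$ for $k\ge3$ by Corollary 3.2. The group $\mathfrak S_N$ is solvable exactly when $N\le4$, that is, exactly when $k=1$. ∎
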